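# Efficient Frontier of Utility and CVaR with N Trading Dates: Order 1/N in Constrained Black–Scholes Markets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We bound the loss from trading at $N$ equally spaced dates, rather than continuously, in a Black–Scholes market with constant coefficients and portfolio proportions in a bounded polytope containing the origin. For every nondecreasing concave utility whose derivative has at most power growth at zero and infinity, the loss is at most $C/N$. No smoothness or strict concavity is assumed. The bound holds for piecewise constant proportions and, if short sales and borrowing are excluded, for buy and hold trading, where the order is optimal. The same rate follows for the efficient frontier of utility and CVaR.

**Key words.** nonsmooth utility maximization, CVaR, efficient frontier, portfolio constraints, discrete trading, rate of convergence.

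**AMS subject classifications.** 91G10, 93E20, 49L20, 35K59

## 1 Introduction

A continuous-time optimal portfolio is useful only if an investor who trades finitely often can do nearly as well. It is known that the loss vanishes as trading becomes frequent, see Kardaras and Platen (2013) for portfolios without short sales and Kreps and Schachermayer (2020) for random walk markets. Much less is known about its size. For power utility the question reduces to a one-period problem, see Rogers (2001). For degenerate control problems with Lipschitz data, Krylov (1999) shows that controls which are constant on intervals of length $h$ lose $O(h^{1/6})$. Jakobsen, Picarelli and Reisinger (2019) improve this to $O(h^{1/4})$, and obtain order one under bounds on fourth order derivatives of the discrete value function. Picarelli and Reisinger (2020) identify the term $h^{1/4}$ as the bottleneck in error estimates for constrained investment, and replace it by an a posteriori duality gap whose first order decay they observe numerically.

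Smoothness cannot be assumed when risk enters the objective. Zheng (2009) formulates the efficient frontier of expected utility and CVaR of the utility loss under convex portfolio constraints, and reduces it to a family of utility maximization problems with a kink. The optimal terminal wealth sits at the kink for a whole range of the dual variable. An independent error of size $\sqrt h$ added to such a payoff costs order $\sqrt h$, and discrete hedging errors are typically at least that large, see Gobet and Temam (2001). For cone constraints the dual HJB equation is linear, see Bian, Miao and Zheng (2011). For bounded constraints, such as the interval $[0,1]$ in Zheng's numerical example, both the primal and the dual equations are nonlinear.

In this paper we prove that the rate is nevertheless one, with no logarithmic factor. We assume constant market coefficients and a bounded polyhedral constraint set containing $0$. Between trading dates the investor keeps either the proportions fixed or, for long-only unleveraged portfolios, the numbers of shares. If $U$ is nondecreasing and concave, and $xU'(x)\le L\omega(x)$ with $\omega(x)=\max(x,1/x)^q$, then the continuous and discrete optimal values satisfy
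$$u(x)-u_N(x)\le CL\omega(x)/N,$$
where $C$ depends only on the market and $q$ (Theorem 1). For buy and hold trading the order is optimal, and a single discrete strategy approximates a given continuous one for all these utilities at once (Theorem 2). The utility–CVaR frontier is approximated at the same rate. For logarithmic utility the constant grows only like a power of $|\log(1-\beta)|$, where $\beta$ is the confidence level (Theorem 3). We do not treat unbounded constraints, random coefficients, nonconcave utilities, or the further error from discretizing the state space.

The proof has three ingredients. The first is a gradient estimate for the optimal portfolio that does not depend on the utility. The equation behind it is a constrained version of the risk tolerance equation, see Xia (2011), and the estimate is modelled on that of Hamilton (1993) for the heat equation. The second is a bounded Lyapunov function, which makes the losses of successive periods telescope. The third deals with the danger that one Gaussian return carries the wealth across a large kink shortly before maturity. We stop trading near such kinks and show that this is rarely necessary. The small ball estimate used there is of a type known for martingales with variance bounded above and below, see Gurel-Gurevich, Peres and Zeitouni (2014) and Armstrong and Zeitouni (2016).

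Section 2 sets up the model and shows by an example that order $1/N$ cannot be improved. Section 3 derives the estimates for the continuous-time problem. Section 4 constructs the discrete strategy and proves the main theorem. Section 5 applies it to the efficient frontier. Section 6 proves the gradient estimate.

## 2 Model

The market has a bank account equal to 1 and $d$ stocks with
$$dS^i_t=S^i_t\big(\alpha_i\,dt+(\sigma\,dW_t)_i\big),\qquad 0\le t\le T.$$
Here $\alpha\in\mathbb R^d$, the matrix $\sigma$ is invertible, and $W$ is a $d$-dimensional Brownian motion with augmented filtration $\{\mathcal F_t\}$. The constraint set $K$ is the convex hull of finitely many points and contains $0$. Let $\mathcal A$ be the set of progressively measurable proportions $\pi$ with values in $K$.

Put $\theta=\sigma^{-1}\alpha$ and $D=\sigma^{\top}K$, and call $v_t=\sigma^\top\pi_t$ the exposure. The logarithm $Y$ of the wealth $X$ satisfies
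$$dY_t=\big(\theta\cdot v_t-\tfrac12|v_t|^2\big)dt+v_t\cdot dW_t. \tag{1}$$

Let $h=T/N$ and $t_k=kh$. An $N$-date strategy selects $\mathcal F_{t_k}$-measurable proportions in $K$ at each date $t_k$. On $(t_k,t_{k+1}]$ it follows one of two conventions.

**(H)** The numbers of shares are held fixed. In this case we assume $K\subset K_0:=\{\pi:\pi^i\ge0,\ \sum_i\pi^i\le1\}$.

**(P)** The proportions are held fixed.

Denote the set of these strategies by $\mathcal A_N$. We have $\mathcal A_N\subset\mathcal A$ under (P), and under (H) when $K=K_0$.

Throughout, $C$ and $c$ are positive constants that may change from line to line. They depend only on $\alpha,\sigma,K,T$ and the exponent $q$ in (4).

Under (H) the proportions stay in $K_0$, and between dates
$$d\pi^i=\pi^i(e_i-\pi)\cdot\big((\alpha-\sigma\sigma^\top\pi)dt+\sigma dW\big),$$
where $e_i$ is the $i$th unit vector. Under either convention, therefore, the exposure $\bar v$ of an $N$-date strategy is bounded and satisfies between dates
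$$d\bar v_t=A_t\,dt+B_t\,dW_t,\qquad |A_t|+|B_t|\le C|\bar v_t|. \tag{2}$$
Since exposures are bounded, we have uniformly over $\mathcal A$ and all $\mathcal A_N$
$$E\sup_{t\le T}e^{k|Y_t-Y_0|}\le C_k\quad\text{for every }k>0. \tag{3}$$

For $q\ge0$ and $L>0$, let $\mathcal U(q,L)$ be the set of nondecreasing concave functions $U:(0,\infty)\to\mathbb R$ whose right derivative satisfies
$$xU'(x)\le L\omega(x),\qquad \omega(x)=\max(x,1/x)^q. \tag{4}$$
These classes cover logarithmic, power and exponential utilities and all nondecreasing concave Lipschitz functions. Let $u(x)$ and $u_N(x)$ be the suprema of $E[U(X_T)]$ over $\mathcal A$ and $\mathcal A_N$, given $X_0=x$.

The following example shows the best rate one can hope for under (H). Take $d=1$, $K=[0,1]$, $0<\alpha<\sigma^2$ and $U=\log$, and put $\pi^*=\alpha/\sigma^2$. For every strategy,
$$u(x)-E\log X_T=\tfrac12\sigma^2E\int_0^T(\pi_t-\pi^*)^2dt.$$
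Let $t\in(t_k,t_{k+1}]$ and condition on $\mathcal F_{t_k}$. Either $\pi_t\in\{0,1\}$, or $\log(\pi_t/(1-\pi_t))$ is normal with variance $\sigma^2(t-t_k)$. In both cases $|\pi_t-\pi^*|\ge c\sqrt{t-t_k}$ with probability at least $1/2$. Hence
$$u(x)-u_N(x)\ge c/N. \tag{5}$$

We now recall the efficient frontier problem of Zheng (2009). Fix $\beta\in(0,1)$ and put $\delta=(1-\beta)^{-1}$. Following Rockafellar and Uryasev (2000), define
$$\mathrm{CVaR}_\beta(\xi)=\min_{\ell\in\mathbb R}\big[\ell+\delta E(\xi-\ell)^+\big].$$
Given $g\in\mathcal U(q,L)$, a benchmark $\bar g\in\mathbb R$ and $\lambda\ge0$, put
$$u^\lambda(x)=\sup_{\pi\in\mathcal A}\Big(E[g(X_T)]-\lambda\,\mathrm{CVaR}_\beta\big(\bar g-g(X_T)\big)\Big),$$
and define $u^\lambda_N(x)$ in the same way with $\mathcal A_N$. Exchanging suprema shows that each is the supremum over $\ell$ of the optimal expected utility for
$$U_\ell(x)=g(x)-\lambda\delta\big(\bar g-g(x)-\ell\big)^+-\lambda\ell,\qquad U_\ell\in\mathcal U\big(q,(1+\lambda\delta)L\big). \tag{6}$$
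We therefore need an estimate that is uniform over $\mathcal U(q,L)$.

## 3 Regularity of Optimal Portfolios

Let $w^*=\max_{v\in D}\theta\cdot v$. Jensen's inequality gives
$$u(x)\le U(xe^{w^*T}). \tag{7}$$
If $w^*=0$, then cash is optimal and there is no loss. We assume $w^*>0$ from now on. For $\rho>0$ define
$$H(\rho)=\max_{v\in D}\big(\theta\cdot v-\tfrac12\rho|v|^2\big).$$
The maximizer $v(\rho)$ is the projection of $\theta/\rho$ onto $D$. Put $s(\rho)=|v(\rho)|$, so that $H'=-s^2/2$.

**Lemma 1** *$H$ is a decreasing bijection from $(0,\infty)$ onto $(0,w^*)$, and*
$$\frac c{1+\rho}\le s(\rho),\,H(\rho)\le\frac C{1+\rho},\qquad |v(\rho)-v(\rho')|\le C|H(\rho)-H(\rho')|.$$

**Proof.** The projection is nonexpansive and fixes $0$. Hence $s\le|\theta|/\rho$. Also $s$ is bounded and $H\le|\theta|s$, which gives the upper bounds. Choose $v_0\in D$ with $\theta\cdot v_0=w^*$. Testing with $\min(1,w^*/(\rho|v_0|^2))v_0$ gives $H\ge c/(1+\rho)$, and then the same bound for $s$. The first assertion follows.

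The projection onto a polytope is piecewise affine with finitely many pieces. Along the ray through $\theta$ it is bounded, so it is eventually constant. Thus $v(\rho)$ is constant near $\rho=0$, and $|v'(\rho)|\le C(1+\rho)^{-2}\le C|H'(\rho)|$ almost everywhere. □

Write $f(y)=U(e^y)$. Call $U$ *regular* if $f'$ is smooth, is bounded together with all its derivatives, and both $f'$ and $\rho_T:=1-f''/f'$ are bounded away from zero. This is a qualitative condition, and no constant will depend on it. Let $V(t,y)$ be the supremum of $E[f(Y_T)]$ over $\mathcal A$, given $Y_t=y$.

**Lemma 2** *Let $U\in\mathcal U(q,L)$ be regular. Then $V\in C^{1,2}([0,T)\times\mathbb R)$ and*
$$0<V_y\le CLe^{q|y|},\qquad \rho:=1-V_{yy}/V_y>0,\qquad V_t+V_yH(\rho)=0. \tag{8}$$
*The feedback $v(\rho(t,y))$ is optimal. The function $w=H(\rho)$ is $C^{1,2}$ for $t<T$ and satisfies*
$$|w_y(t,y)|\le C\,\frac{1+\log(w^*/w(t,y))}{\sqrt{T-t}}. \tag{9}$$

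**Proof.** Regard $\rho$, $v$ and $s$ as functions of $w=H(\rho)$, and put
$$a(w)=\tfrac12s^2,\qquad b(w)=w+\tfrac12(1-\rho)s^2.$$
By Lemma 1 these functions are locally Lipschitz on $(0,w^*)$, with $a\ge cw^2$ and $|b|\le Cw$. Lemma 7 in Section 6 provides a solution of
$$w_t+a(w)w_{yy}+b(w)w_y=0,\qquad w(T,\cdot)=H(\rho_T), \tag{10}$$
which takes values in a compact subinterval of $(0,w^*)$ and satisfies (9).

Put $\rho=H^{-1}(w)$. Since $H'=-s^2/2$, equation (10) reads $\rho_t=(w_y+(1-\rho)w)_y$. Define
$$p(t,y)=\log f'(y)+\int_t^T\big(w_y+(1-\rho)w\big)dr,\qquad \widetilde V(t,y)=f(y)+\int_t^Te^pw\,dr.$$
By (9) the first integral converges and $p$ is bounded. Differentiating in $y$ in the sense of distributions gives $p_y=1-\rho$. It follows that $(e^p)_t=-(e^pw)_y$, and so $\widetilde V_y=e^p$. Thus $\widetilde V$ is a classical solution of the equation in (8), with terminal value $f$ and bounded gradient.

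For any bounded exposure $v$, the drift of $\widetilde V(t,Y_t)$ is
$$-\widetilde V_y\,R(\rho,v_t),\qquad\text{where}\quad R(\rho,v)=H(\rho)-\theta\cdot v+\tfrac12\rho|v|^2. \tag{11}$$
We have $R\ge0$ for $v\in D$, with equality at $v(\rho)$. This feedback is bounded, and it is Lipschitz in $y$ uniformly on compact subintervals of $[0,T)$. So (1) has a strong solution with this feedback, which is optimal, and $\widetilde V=V$. Finally, comparing the initial points $y$ and $y+\eta$ under the same strategy, and using (3) and (4), gives the upper bound on $V_y$. □

We keep the notation $p=\log V_y$ and define
$$z(t,y)=2y-p(t,y),\qquad\text{so that}\qquad |p_y|\le z_y=1+\rho\le C/w. \tag{12}$$
Along an optimal process $Y$ we write $w_t=w(t,Y_t)$, and similarly $p_t,z_t,v_t$. Outside partial differential equations, the subscript $t$ has this meaning.

**Lemma 3** *Let $U$ be regular. Along an optimal process, for $t<T$,*
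$$dw_t=w_y\,v\cdot\big(dW+(\rho-1)v\,dt\big), \tag{13}$$
$$dp_t=(1-\rho)v\cdot dW-\tfrac12(1-\rho)^2s^2dt, \tag{14}$$
$$dz_t=(1+\rho)v\cdot dW+\mu_t\,dt, \tag{15}$$
*where $|\mu_t|\le C$ and $c\le(1+\rho)s\le C$. Up to the differential of a martingale,*
$$d\sqrt{w_t}\le C\sqrt{w_t}\,dt-\tfrac1{16}w_t^{-3/2}d\langle w\rangle_t. \tag{16}$$
*Moreover,*
$$V(t,y)\le f\big(y+C(T-t)\,w(t,y)^{1/4}\big). \tag{17}$$

**Proof.** Apply Itô's formula and use $\theta\cdot v=w+\frac12\rho s^2$. Equation (10) gives (13). The definition of $p$ and the identity $\frac12s^2p_{yy}=w_y$ give (14), and (15) follows from (1) and (14). The bounds come from Lemma 1.

By (13), the drift of $\sqrt{w_t}$ is at most $C|sw_y|w^{-1/2}-\frac18(sw_y)^2w^{-3/2}$. Young's inequality gives (16).

Start the optimal process at $(t,y)$. By (16), $E\sqrt{w_r}\le C\sqrt{w(t,y)}$ for $t\le r<T$. Since $\theta\cdot v\le Cw$ and $w$ is bounded, the Cauchy–Schwarz inequality gives
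$$E\frac{X_T}{X_t}=1+E\int_t^T\frac{X_r}{X_t}\,\theta\cdot v_r\,dr\le1+C(T-t)w(t,y)^{1/4}.$$
Now (17) follows from Jensen's inequality. □

Estimate (17) says that little is lost by holding cash when $w$ is small. Equation (15) says that $z$ always diffuses at a rate bounded away from zero, even where the wealth hardly moves.

## 4 Discrete Trading

Fix a regular $U\in\mathcal U(q,L)$, an initial log-wealth $y_0$ and $\varepsilon\in(0,1]$. Let $M>1$ be the constant chosen in the proof of Lemma 6, which depends only on the market. Put
$$n_*=C_*(1+|\log\varepsilon|)^{10}.$$
The constant $C_*\ge4$ is chosen last. It is so large that every statement made below "for large $n$" holds for $n\ge n_*$, and that
$$\exp(-n^{1/10})\le(\varepsilon/n)^{2M+8}\quad\text{for }n\ge n_*. \tag{18}$$

We group the trading periods into blocks. Define
$$n_0=N,\qquad m_i=\lfloor\sqrt{n_i}\rfloor,\qquad n_{i+1}=n_i-m_i,\qquad T_i=T-n_ih.$$
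Block $i$ is $[T_i,T_{i+1}]$. It has $m_i$ periods, and $n_i$ periods remain at its start. We use only blocks with $n_i\ge n_*$, for which $n_{i+1}\ge n_i/2$. Summing over these blocks,
$$\sum_i m_ih\le T,\qquad \sum_i n_i^{-5/8}\log^2n_i\le C\sum_{n\ge1}n^{-9/8}\log^2(2n)\le C. \tag{19}$$

We now construct an $N$-date strategy, with log-wealth $\bar Y$ and exposure $\bar v$. Put $y_i=\bar Y_{T_i}$. In block $i$, let $Y$ be the optimal continuous-time process restarted from $(T_i,y_i)$. At each date $t_k\in[T_i,T_{i+1})$ the strategy selects the exposure $v_{t_k}$ of $Y$.

For $t\in(t_k,t_{k+1}]$ write $\underline t=t_k$. Put $\hat w=w(T_i,y_i)$ and $n=n_i$. Let $F_i$ be the event that one of the inequalities
$$\begin{gathered}|w_t-\hat w|<\hat w/2,\qquad |p_t-p_{T_i}|<1,\\ |w_t-w_{\underline t}|+|\bar v_t-v_{\underline t}|<\hat w\,n^{-7/16},\qquad |\bar Y_t-Y_t|<\hat w\sqrt h\,n^{-1/8}\end{gathered} \tag{20}$$
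fails at some time in $(T_i,T_{i+1}]$. Let $\zeta$ be the first such time on $F_i$, and $\zeta=T_{i+1}$ otherwise.

Define $J_i(y,r)=z(T_i,y+r)-z(T_i,y-r)$. A large value of $J_i$ signals a sharp drop in marginal utility near $y$. Call $y$ *unsafe at $T_i$* if
$$J_i(y,j\sqrt h)>j^M\sqrt h\quad\text{for some integer } j\ge n_i/\varepsilon\text{ with } j^{2M}\le N/2. \tag{21}$$
Let $\iota$ be the first index $i$ at which one of the following holds:

(S1) $n_i<n_*$ or $w(T_i,y_i)\le n_i^{-4}$;

(S2) $i\ge1$ and $F_{i-1}$ has occurred;

(S3) $y_i$ is unsafe at $T_i$.

From $T_\iota$ on, the strategy holds only cash. Write $E_i$ and $P_i$ for conditioning on $\mathcal F_{T_i}$. In the next two lemmas $n=n_i$ and $m=m_i$. By (9), for $t\in[T_i,T_{i+1}]$,
$$|w_y|\le\Gamma:=\frac{C\log n}{\sqrt{nh}}\quad\text{wherever }w\ge n^{-4}/4. \tag{22}$$
Since $nh\le T$, we have $\Gamma\ge c$.

**Lemma 4** *On $\{i<\iota\}$ we have $P_i(F_i)\le(\varepsilon/n)^{2M+8}$. For $T_i\le t\le\zeta$,*
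$$|w(t,\bar Y_t)-w_t|\le C\hat w\,n^{-5/8}\log n\le\hat w/4, \tag{23}$$
$$|p(t,\bar Y_t)-p_t|\le|z(t,\bar Y_t)-z_t|\le C\sqrt h\,n^{-1/8}. \tag{24}$$

**Proof.** Suppose an Itô process starts at $0$ and has coefficients bounded by $B$ on a time interval of length $\tau\le T$. By the exponential martingale inequality, its norm reaches $A$ with probability at most $C\exp(-cA^2/(B^2\tau))$. We apply this to the processes in (20), stopped at $\zeta$.

Before $\zeta$ we have $|v_t|+|\bar v_t|\le C\hat w$, and Lemma 1 gives $|\bar v_t-v_t|\le C\hat wn^{-7/16}$. Using (1), (2), (13), (14), (22) and $h\le T/n$, we obtain the following values.

| Process | $B$ | $\tau$ | Lower bound for $A/(B\sqrt\tau)$ |
|---|---|---|---|
| $w_t-\hat w$ | $C\hat w\Gamma$ | $mh$ | $cn^{1/4}/\log n$ |
| $p_t-p_{T_i}$ | $C$ | $mh$ | $cn^{1/4}$ |
| $(w_t-w_{\underline t},\ \bar v_t-v_{\underline t})$ | $C\hat w\Gamma$ | $h$ | $cn^{1/16}/\log n$ |
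| $\bar Y_t-Y_t$ | $C\hat wn^{-7/16}$ | $mh$ | $cn^{1/16}$ |

The third line is used once in each of the $m$ periods. Hence
$$P_i(F_i)\le C\sqrt n\exp(-cn^{1/8}/\log^2n)\le\exp(-n^{1/10})$$
for large $n$, and (18) gives the first claim.

For $t\le\zeta$ we have $w_t\ge\hat w/2$. Also $\Gamma|\bar Y_t-Y_t|\le C\hat wn^{-5/8}\log n$, which is less than $\hat w/4$ for large $n$. By (22) and continuity, $w(t,\cdot)\ge\hat w/4$ on the whole segment between $Y_t$ and $\bar Y_t$. This gives (23), and (24) follows from (12). □

Put $Z_i=V_y(T_i,y_i)$ and $\psi_i=\sqrt{w(T_i,y_i)}$.

**Lemma 5** *For a suitable constant $C_1$, the quantity*
$$\Lambda_i=\psi_i-E_i\psi_{i+1}+C_1\big(mh+n^{-5/8}\log^2n\big)$$
*is nonnegative on $\{i<\iota\}$, and on this event*
$$V(T_i,y_i)-E_iV(T_{i+1},y_{i+1})\le ChZ_i\Lambda_i+ChLe^{q|y_i|}(\varepsilon/n)^3.$$

**Proof.** *Step 1: the Lyapunov inequality.* Let $Q=\hat w^{-1}E_i\big(\langle w\rangle_\zeta-\langle w\rangle_{T_i}\big)$. Since $w_t\le2\hat w\le2w^*$ before $\zeta$, inequality (16) gives
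$$E_i\sqrt{w_{T_{i+1}}}\le\psi_i+Cmh-cQ.$$
By (23), $|\psi_{i+1}-\sqrt{w_{T_{i+1}}}|\le Cn^{-5/8}\log n$ off $F_i$. On $F_i$ this difference is bounded by $\sqrt{w^*}$. Using Lemma 4 and taking $C_1$ large, we get
$$Q+mh+n^{-5/8}\log^2n\le C\Lambda_i. \tag{25}$$

*Step 2: the loss before $\zeta$.* Put $\bar Z_t=V_y(t,\bar Y_t)$, $\bar\rho_t=\rho(t,\bar Y_t)$ and $\bar w_t=w(t,\bar Y_t)$. By (11),
$$V(T_i,y_i)-E_iV(\zeta,\bar Y_\zeta)=E_i\int_{T_i}^\zeta\bar Z_t\,R(\bar\rho_t,\bar v_t)\,dt.$$
By (20) and (24), $\bar Z_t\le CZ_i$ for $t\le\zeta$. Let $\rho_{\underline t}=\rho(\underline t,Y_{\underline t})$ and $\nu_{\underline t}=\theta-\rho_{\underline t}v_{\underline t}$, which is bounded. From $H'=-s^2/2$ we have the identity
$$R(\bar\rho_t,\bar v_t)=-\nu_{\underline t}\cdot(\bar v_t-v_{\underline t})+\tfrac12\rho_{\underline t}|\bar v_t-v_{\underline t}|^2+\tfrac12\int_{\rho_{\underline t}}^{\bar\rho_t}\big(|\bar v_t|^2-s(r)^2\big)dr.$$

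For $t\le\zeta$, both $\bar w_t$ and $w_{\underline t}$ lie in $[\hat w/4,2\hat w]$. Lemma 1 then gives $\rho_{\underline t}\le C/\hat w$ and $|\bar\rho_t-\rho_{\underline t}|\le C|\bar w_t-w_{\underline t}|/\hat w^2$. It also bounds the last integrand in absolute value by $C\hat w(|\bar v_t-v_{\underline t}|+|\bar w_t-w_{\underline t}|)$. Therefore
$$R(\bar\rho_t,\bar v_t)\le-\nu_{\underline t}\cdot(\bar v_t-v_{\underline t})+\frac C{\hat w}\Big(|\bar v_t-v_{\underline t}|^2+|\bar w_t-w_t|^2+|w_t-w_{\underline t}|^2\Big). \tag{26}$$

Divide each of the three squares by $\hat w$, integrate over $[T_i,\zeta]$ and take $E_i$. The first gives at most $Cmh^2$ by (2). The second gives at most $Cmh\,n^{-5/4}\log^2n$ by (23). For the third, (13) and $|\rho-1|s\le C$ imply
$$E_i|w_{t\wedge\zeta}-w_{t_k\wedge\zeta}|^2\le CE_i\big(\langle w\rangle_{t_{k+1}\wedge\zeta}-\langle w\rangle_{t_k\wedge\zeta}\big),\qquad t_k\le t\le t_{k+1},$$
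so it gives at most $ChQ$.

It remains to treat the linear term in (26), which vanishes under (P). For $t\le\zeta$, (20) and (24) give
$$|\bar Z_t-e^{p_{\underline t}}|\le CZ_i\big(\sqrt h+|p_t-p_{\underline t}|\big).$$
By (2), (14) and the Cauchy–Schwarz inequality, replacing $\bar Z_t$ by $e^{p_{\underline t}}$ in this term costs at most $CZ_imh^2$. Next write
$$1_{\{t<\zeta\}}=1_{\{\underline t<\zeta\}}-1_{\{\underline t<\zeta\le t\}}.$$
By (2), $|E(\bar v_t-v_{\underline t}\mid\mathcal F_{\underline t})|\le Ch$, so the first indicator contributes at most $CZ_imh^2$. The second indicator is nonzero on a time interval of length at most $h$, and for $t<T_{i+1}$ only on $F_i$. It contributes at most $CZ_ihP_i(F_i)$.

Combining these bounds with Lemma 4 and (25), we obtain
$$V(T_i,y_i)-E_iV(\zeta,\bar Y_\zeta)\le ChZ_i\Lambda_i.$$

*Step 3: the loss after $\zeta$.* This loss vanishes off $F_i$. Let $\Delta$ be the maximum of $|\bar Y_t-y_i|$ over the block. By (8), $V$ decreases in time at a rate of at most $CLe^{q|y|}$. By (8) and (12),
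$$|V_y(T_i,y)-Z_i|\le CLe^{q|y_i|+q\Delta}\min\big(1,J_i(y_i,\Delta)\big)\quad\text{for }|y-y_i|\le\Delta.$$
Comparing both values of $V$ with values at time $T_i$, we get
$$V(\zeta,\bar Y_\zeta)-V(T_{i+1},y_{i+1})\le Z_i(\bar Y_\zeta-y_{i+1})+CLe^{q|y_i|+q\Delta}\Big(mh+\Delta\min\big(1,J_i(y_i,\Delta)\big)\Big). \tag{27}$$
Since $F_i\in\mathcal F_\zeta$ and $\bar Y$ has bounded drift,
$$|E_i[1_{F_i}(\bar Y_\zeta-y_{i+1})]|\le CmhP_i(F_i).$$

Let $j=\lceil\max(n/\varepsilon,\Delta/\sqrt h)\rceil$. If $j^{2M}\le N/2$, then $J_i(y_i,\Delta)\le j^M\sqrt h$, because $y_i$ is not unsafe. Otherwise $j^M\sqrt h\ge\sqrt{T/2}$. In both cases
$$\Delta\min\big(1,J_i(y_i,\Delta)\big)\le Chj^{M+1}.$$
The variable $\Delta/\sqrt{mh}$ has Gaussian tails, so the conditional $L^2$ norm of $j^{M+1}e^{q\Delta}$ is at most $C(n/\varepsilon)^{M+1}$. Multiply (27) by $1_{F_i}$ and use the Cauchy–Schwarz inequality and Lemma 4. The expected loss after $\zeta$ is at most
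$$ChLe^{q|y_i|}(n/\varepsilon)^{M+1}P_i(F_i)^{1/2}\le ChLe^{q|y_i|}(\varepsilon/n)^3.\qquad\square$$

We next show that rule (S3) is seldom used.

**Lemma 6** *Let $B_i$ be the event that $\iota=i$ and neither (S1) nor (S2) holds at $i$. Then $P(B_i)\le C(\varepsilon/n_i)^6$.*

**Proof.** *Step 1: a test function.* By Lemma 3, the variance rate of $z_t$ lies in an interval $[c_1,c_2]\subset(0,\infty)$. For $S>0$ put
$$\varphi(S,x)=\frac{S^\gamma}{S+\kappa x^2},\qquad \kappa=\min\Big(1,\frac1{9c_2}\Big),\qquad \gamma=\max\Big(\frac{15}{16},\,1-\frac{7c_1\kappa}{16}\Big).$$
With $\eta=S/(S+\kappa x^2)\in(0,1]$ and $\Sigma\in[c_1,c_2]$, a direct computation gives
$$\frac S\varphi\Big(\varphi_S-\tfrac12\Sigma\varphi_{xx}\Big)=\gamma-\eta+\Sigma\kappa\,\eta(4\eta-3).$$
The right side is at least $\gamma-1+7c_1\kappa/16$ if $\eta\ge7/8$, and at least $\gamma-15/16$ otherwise. Thus
$$\tfrac12\Sigma\varphi_{xx}\le\varphi_S,\qquad|\varphi_x|\le\varphi/\sqrt S. \tag{28}$$
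We fix $M=1+6/(1-\gamma)$.

*Step 2: a covering.* Write $n=n_i$. We may assume $n\ge n_*$. Fix an integer $j$ allowed in (21), put $r=j\sqrt h$ and $G=j^M\sqrt h$, and let
$$\mathcal E_j=\{y:\ w(T_i,y)>n^{-4},\ J_i(y,r)>G\}.$$
Choose a maximal subset of $\mathcal E_j$ whose points are at least $\sqrt h\,j^{-4}$ apart. Let $\mathcal C$ be its image under the increasing map $z(T_i,\cdot)$.

By (22), for large $n$ we have $w(T_i,\cdot)\ge n^{-4}/2$ within distance $\sqrt h\,j^{-4}$ of $\mathcal E_j$. There $z_y\le Cn^4$ by (12). Hence, for every $y\in\mathcal E_j$, the point $z(T_i,y)$ lies within $C\sqrt h\le r$ of $\mathcal C$.

Any interval of length $G$ contains at most $4j^5$ points of $\mathcal C$. Indeed, consider the preimages of those points, and let $y'$ and $y''$ be the smallest and the largest. A preimage $y\in[y'+r,y''-r]$ would satisfy $J_i(y,r)\le G$, which is impossible. So every preimage is within $r$ of $y'$ or $y''$, and there are at most $2(j^5+1)$ of them.

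*Step 3: a supermartingale.* Since $n\le j^{2M}\le N/2$, we have $G^2\le T/2\le T_i$. For $t\in[T_l,T_{l+1})$ with $l<\min(i,\iota)$, let $\xi_t$ be the process $z_t$ of block $l$. Let $\xi_{T_i}=z(T_i,y_i)$. For $t\in[T_i-G^2,T_i]$ put $S_t=T_i-t+r^2$ and
$$\Phi_t=\sum_{z'\in\mathcal C}\varphi(S_t,\xi_t-z').$$
We set $\Phi_t=0$ from time $T_\iota$ on if $\iota<i$, and $\Phi_{T_i}=0$ on $F_{i-1}$. By Step 2, the series and its derivatives converge locally uniformly.

Inside a block, (15) and (28) show that the drift of $\Phi$ is at most $C\Phi_t/\sqrt{S_t}$. The integral of $S_t^{-1/2}$ is at most $2\sqrt T$. At the end of block $l$, either $\Phi$ is set to zero or $F_l$ has not occurred. In the latter case $\xi$ jumps by at most $C\sqrt h\,n_l^{-1/8}$, by (24), while $S_{T_{l+1}}\ge n_{l+1}h\ge n_lh/2$. By (28), the jump multiplies $\Phi$ by at most $\exp(Cn_l^{-5/8})$. The product of these factors is bounded, by (19).

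Thus $\Phi$ becomes a nonnegative supermartingale after division by a deterministic factor between $1$ and $C$. With Step 2 this gives
$$E\,\Phi_{T_i}\le C\sup_x\sum_{z'\in\mathcal C}\varphi(G^2+r^2,x-z')\le Cj^5G^{2\gamma-2}.$$
On $B_i\cap\{y_i\in\mathcal E_j\}$ we have $\Phi_{T_i}\ge r^{2\gamma-2}/2$. This event therefore has probability at most
$$Cj^5(r/G)^{2-2\gamma}=Cj^{-7}.$$
On $B_i$ rule (S3) holds, so $y_i\in\mathcal E_j$ for some $j\ge n/\varepsilon$. Summing over $j$ completes the proof. □

We can now prove the main result.

**Theorem 1** *In the market of Section 2, under convention (H) or (P), there is a constant $C$, depending only on $\alpha,\sigma,K,T,q$, with the following property. For all $N\ge1$, $\varepsilon\in(0,1]$, $U\in\mathcal U(q,L)$ and $x>0$,*
$$u_N(xe^{a})\ge u(x)-\frac{\varepsilon L\omega(x)}N,\qquad a=\frac{C(1+|\log\varepsilon|)^{10}}N. \tag{29}$$
*In particular, after enlarging $C$,*
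$$u(x)-u_N(x)\le\frac{CL\omega(x)}N. \tag{30}$$
*The left side of (30) is nonnegative under (P), and under (H) when $K=K_0$.*

**Proof.** Suppose first that $U$ is regular, and use the strategy constructed above.

We begin by bounding $Z_i^*=\max_{l\le i}Z_l$ for $i<\iota$. By (14), along the optimal process of a block, $V_y$ evolves as a stochastic exponential with bounded integrand. By (24), restarting after a block $l$ on which $F_l$ has not occurred multiplies it by at most $\exp(C\sqrt h\,n_l^{-1/8})\le\exp(Cn_l^{-5/8})$. So (19) and Doob's inequality give
$$E[Z^*_{\iota-1}]\le CZ_0,$$
with the convention $Z^*_{-1}=0$.

Since $Z_i^*$ is nondecreasing and $0\le\psi_i\le\sqrt{w^*}$, summation by parts gives
$$\sum_{i<\iota}Z_i^*(\psi_i-\psi_{i+1})\le\sqrt{w^*}\,Z^*_{\iota-1}.$$
Using $\Lambda_i\ge0$ and (19), we obtain
$$E\sum_{i<\iota}Z_i\Lambda_i\le E\sum_{i<\iota}Z^*_i\Lambda_i\le CZ_0.$$
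Summing Lemma 5 over $i<\iota$ and using (3) yields
$$E\,V(T_\iota,y_\iota)\ge V(0,y_0)-ChZ_0-C\varepsilon hLe^{q|y_0|}.$$

Next we account for holding cash after $T_\iota$. If (S1) holds at $\iota$, then (17) gives
$$V(T_\iota,y_\iota)\le f(y_\iota+Cn_*h).$$
Otherwise we use $V(T_\iota,y_\iota)\le f(y_\iota)+CLe^{q|y_\iota|}n_\iota h$, which follows from (8). By Lemmas 4 and 6, the probability that $\iota=i$ without (S1) is at most $C(\varepsilon/n_i)^6$. By (3) and the Cauchy–Schwarz inequality, the expected cost of this case is at most
$$ChLe^{q|y_0|}\sum_in_i(\varepsilon/n_i)^3\le C\varepsilon hLe^{q|y_0|}.$$
Multiplying the initial wealth by a constant multiplies the terminal wealth by the same constant. We conclude that, for some constant $C_2$,
$$u_N\big(e^{y_0+C_2n_*h}\big)\ge V(0,y_0)-C_2hV_y(0,y_0)-C_2\varepsilon hLe^{q|y_0|}. \tag{31}$$

If $2C_2h\le1$, take $y_0=\log x+2C_2h$. Concavity of $u$ gives
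$$u(x)\le V(0,y_0)-(1-e^{-2C_2h})V_y(0,y_0)\le V(0,y_0)-C_2hV_y(0,y_0).$$
Then (31) implies (29), once $\varepsilon$ is replaced by a sufficiently small constant multiple of itself. If $2C_2h>1$, then $N$ is bounded by a constant, and (29) follows from (7) by holding cash.

Now let $U\in\mathcal U(q,L)$ be arbitrary. For $k\ge2$, let $\chi_k$ be a smooth probability density supported in $(0,1/k)$. Put $\phi_k(x)=U'(\max(x,1/k))1_{\{x<k\}}$, and define $U_k$ by $U_k(1)=U(1)$ and
$$U_k'(x)=\int\phi_k(xe^r)\chi_k(r)\,dr+\frac L{kx}.$$
Then $U_k$ is regular, belongs to $\mathcal U(q,2L)$, and converges to $U$ locally uniformly. By (3) and (4), $E[U_k(X_T)]\to E[U(X_T)]$ uniformly over all strategies. So (29) passes to the limit, after replacing $\varepsilon$ by $\varepsilon/2$.

Finally, take $\varepsilon=1$. By (3) and (4), $u_N(xe^a)-u_N(x)\le CaL\omega(x)$, which gives (30). The last assertion holds because $\mathcal A_N\subset\mathcal A$ in the two stated cases. □

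By (5), the order in (30) cannot be improved under (H). We have not tried to optimize the exponent 10.

## 5 Efficient Frontier

Under (H) the set of discrete terminal wealths is convex. This allows us to choose one strategy for all utilities, which gives an approximate form of second order stochastic dominance.

**Theorem 2** *Assume (H), and let $q\ge0$, $\varepsilon\in(0,1]$ and $N\ge1$. Let $X_T$ be the terminal wealth of any $\pi\in\mathcal A$ with initial wealth $x$. There is an $N$-date strategy with initial wealth $xe^a$, where $a=C(1+|\log\varepsilon|)^{10}/N$, whose terminal wealth $\widetilde X_T$ satisfies*
$$E[U(\widetilde X_T)]\ge E[U(X_T)]-\frac{\varepsilon L\omega(x)}N\quad\text{for all }L>0\text{ and all }U\in\mathcal U(q,L).$$

**Proof.** Let $\mathcal X$ be the set of terminal wealths of $N$-date strategies with initial wealth $xe^a$. It is convex, because share holdings can be averaged and $K$ is convex. The set $\mathcal U_0=\{U\in\mathcal U(q,1):U(1)=0\}$ is convex and compact for locally uniform convergence.

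The function $E[U(\xi)]-E[U(X_T)]$ is concave in $\xi\in\mathcal X$. It is affine in $U\in\mathcal U_0$, and continuous in $U$ by (3). The minimax theorem of Fan (1953) applies to a concave–convex function when the minimizing variable ranges over a compact convex set on which the function is continuous. Together with Theorem 1, used with $\varepsilon/2$, it gives
$$\sup_{\xi\in\mathcal X}\min_{U\in\mathcal U_0}\big(E[U(\xi)]-E[U(X_T)]\big)=\min_{U\in\mathcal U_0}\big(u_N(xe^a)-E[U(X_T)]\big)\ge-\frac{\varepsilon\omega(x)}{2N}.$$
Choose $\widetilde X_T\in\mathcal X$ within $\varepsilon\omega(x)/(2N)$ of the supremum. □

**Remark.** The conclusion fails for $\varepsilon=0$ with any choice of $a=a_N\to0$. Take $d=1$, $K=[0,1]$, $\alpha>0$ and $x=1$, and keep the amount $\min(X_t,2X_t-1)$ in the stock. Then $X_t>1/2$ and the amount invested exceeds $X_t-1/2$. Hence $EX_T=\frac12+\frac12e^{\alpha T}+\eta$ for some $\eta>0$.

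Exact dominance would force $\widetilde X_T\ge1/2$ and $E\widetilde X_T\ge EX_T$. The stock can fall arbitrarily close to zero in any period, so the first condition requires at least $1/2$ in cash at every date. It follows that $E\widetilde X_T\le\frac12+(e^a-\frac12)e^{\alpha T}$. Therefore $e^a\ge1+\eta e^{-\alpha T}$ for every $N$.

**Theorem 3** *Let $g\in\mathcal U(q,L)$, $\bar g\in\mathbb R$, $\beta\in(0,1)$ and $x>0$. There is a constant $C_\beta$, depending only on $\alpha,\sigma,K,T,q,\beta$, such that the following hold for all $N\ge1$.*

*(a) Under (H) or (P), for all $\lambda\ge0$,*
$$u^\lambda(x)-u_N^\lambda(x)\le C_\beta(1+\lambda)L\omega(x)/N.$$

*(b) Under (H), for every $\pi\in\mathcal A$ with terminal wealth $X_T$, there is an $N$-date strategy with the same initial wealth $x$ whose terminal wealth $\bar X_T$ satisfies*
$$E[g(\bar X_T)]\ge E[g(X_T)]-C_\beta L\omega(x)/N,$$
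$$\mathrm{CVaR}_\beta\big(\bar g-g(\bar X_T)\big)\le\mathrm{CVaR}_\beta\big(\bar g-g(X_T)\big)+C_\beta L\omega(x)/N.$$

*If $q=0$, in particular if $g=\log$, one may take $C_\beta=C(1+|\log(1-\beta)|)^{10}$.*

**Proof.** Take $\varepsilon=1/\delta$, and let $a$ be as in Theorems 1 and 2.

We first estimate the effect of removing the extra capital. For the terminal wealth $\bar X_T$ of any $N$-date strategy started from $x$,
$$0\le g(e^a\bar X_T)-g(\bar X_T)\le aLe^{qa}\omega(\bar X_T).$$
CVaR is monotone and subadditive, and $\mathrm{CVaR}_\beta(\xi)\le\delta E\xi$ for $\xi\ge0$. By (3), passing from $e^a\bar X_T$ to $\bar X_T$ therefore changes the expected utility and the CVaR by at most $C\delta ae^{qa}L\omega(x)$. If $q=0$, it changes them by at most $aL$. Both bounds have the required form.

(a) Apply (29) to the function $U_\ell$ in (6) and take the supremum over $\ell$. Since $(1+\lambda\delta)/\delta\le1+\lambda$, this gives
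$$u_N^\lambda(xe^a)\ge u^\lambda(x)-(1+\lambda)L\omega(x)/N.$$
Now remove the extra capital.

(b) Let $\widetilde X_T$ be given by Theorem 2. The function $g$ and all the functions $-(\bar g-g-\ell)^+$ belong to $\mathcal U(q,L)$. Hence the expected utility of $\widetilde X_T$ is at least that of $X_T$ minus $L\omega(x)/N$. Its CVaR is at most that of $X_T$ plus $\delta\varepsilon L\omega(x)/N=L\omega(x)/N$. Take $\bar X_T=e^{-a}\widetilde X_T$. □

When $K=K_0$, every buy and hold strategy is also an admissible continuous-time strategy. The $N$-date frontier then never exceeds the continuous one, and by (b) it comes within $O(1/N)$ of it in both coordinates, uniformly along the frontier. This covers the setting $g=\log$, $K=[0,1]$ of the numerical example in Zheng (2009).

## 6 Appendix: The Gradient Estimate

The essential feature of the next lemma is that its constant depends neither on the terminal data nor on the smoothness of the coefficients.

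**Lemma 7** *Let $I=[w_-,w_+]\subset(0,w^*)$. Let $a$ and $b$ be Lipschitz functions on $I$ with $a(r)\ge c_0r^2$ and $|b(r)|\le C_0r$, and let $w_T:\mathbb R\to I$ be Lipschitz. Then*
$$w_t+a(w)w_{yy}+b(w)w_y=0,\qquad w(T,\cdot)=w_T,$$
*has a continuous solution with values in $I$ which is $C^{1,2}$ for $t<T$. This solution satisfies (9) with a constant depending only on $c_0,C_0,T$.*

**Proof.** Suppose first that $a,b,w_T$ are smooth with bounded derivatives. The equation is uniformly parabolic on $I$. It has a smooth solution with bounded derivatives and values in $I$, by Ladyzhenskaya, Solonnikov and Ural'tseva (1968), Chapter V, Theorem 8.1, and the maximum principle.

Use $\tau=T-t$ as the time variable. Put $\kappa_0=\max(2,2C_0\sqrt T)$ and define
$$A(w)=1+\kappa_0\int_w^{w_+}\frac{r}{a(r)}dr,\qquad \Psi(\tau,w)=\frac{A(w)}{\sqrt\tau}+\int_w^{w_+}\frac{b(r)}{a(r)}dr.$$
Then
$$\frac A{2\sqrt\tau}\le\Psi\le\frac{3A}{2\sqrt\tau},\qquad A\le1+\frac{\kappa_0}{c_0}\log\frac{w^*}w,\qquad a\Psi_w+b=-\frac{\kappa_0w}{\sqrt\tau}.$$
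Let $\phi=w_y-\Psi(\tau,w)$. The equation gives $w_\tau=a\phi_y-\kappa_0ww_y/\sqrt\tau$. Substituting this into $\phi_\tau=(w_\tau)_y-\Psi_\tau-\Psi_ww_\tau$ yields
$$\phi_\tau=(a\phi_y)_y+b\phi_y-\frac{\kappa_0}{\sqrt\tau}\,w_y^2+\frac A{2\tau^{3/2}}.$$

Where $\phi>0$ we have $w_y^2>A^2/(4\tau)$. Since $\kappa_0\ge2$ and $A\ge1$, the sum of the last two terms is negative there. Also $\phi<0$ for small $\tau$, because $w_y$ is bounded. The maximum principle for bounded subsolutions of linear equations with bounded coefficients gives $\phi\le0$. Replacing $y$ by $-y$ only changes the sign of $b$, and gives the same bound for $-w_y$. This proves (9).

In the general case, extend $a$ and $b$ as constants outside $I$ and mollify $a,b,w_T$. The Lipschitz constants do not increase, and the hypotheses persist with $c_0/2$ and $2C_0$. The interior Hölder estimates of Krylov and Safonov (1981) and the Schauder estimates make the smooth solutions relatively compact in $C^{1,2}_{\rm loc}([0,T)\times\mathbb R)$. Since the coefficients are bounded and $w_T$ is Lipschitz, the usual barriers show that each solution differs from its terminal value by $O(\sqrt{T-t})$, uniformly in the mollification. Any limit point has the required properties. □

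## 7 References

1. Armstrong, S.N. and Zeitouni, O., Local asymptotics for controlled martingales, *Annals Applied Probability* 26, 1467–1494, 2016.

2. Bian, B., Miao, S. and Zheng, H., Smooth value functions for a class of nonsmooth utility maximization problems, *SIAM J. Financial Mathematics* 2, 727–747, 2011.

3. Fan, K., Minimax theorems, *Proc. National Academy of Sciences USA* 39, 42–47, 1953.

4. Gobet, E. and Temam, E., Discrete time hedging errors for options with irregular payoffs, *Finance and Stochastics* 5, 357–367, 2001.

5. Gurel-Gurevich, O., Peres, Y. and Zeitouni, O., Localization for controlled random walks and martingales, *Electronic Communications in Probability* 19, 2014.

6. Hamilton, R.S., A matrix Harnack estimate for the heat equation, *Communications in Analysis and Geometry* 1, 113–126, 1993.

7. Jakobsen, E.R., Picarelli, A. and Reisinger, C., Improved order 1/4 convergence for piecewise constant policy approximation of stochastic control problems, *Electronic Communications in Probability* 24, 2019.

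8. Kardaras, C. and Platen, E., Multiplicative approximation of wealth processes involving no-short-sales strategies via simple trading, *Mathematical Finance* 23, 579–590, 2013.

9. Kreps, D.M. and Schachermayer, W., Convergence of optimal expected utility for a sequence of discrete-time markets, *Mathematical Finance* 30, 1205–1228, 2020.

10. Krylov, N.V., Approximating value functions for controlled degenerate diffusion processes by using piece-wise constant policies, *Electronic J. Probability* 4, 1–19, 1999.

11. Krylov, N.V. and Safonov, M.V., A certain property of solutions of parabolic equations with measurable coefficients, *Mathematics of the USSR-Izvestiya* 16, 151–164, 1981.

12. Ladyzhenskaya, O.A., Solonnikov, V.A. and Ural'tseva, N.N., *Linear and Quasi-linear Equations of Parabolic Type*, American Mathematical Society, 1968.

13. Picarelli, A. and Reisinger, C., Duality-based a posteriori error estimates for some approximation schemes for optimal investment problems, *Computers and Mathematics with Applications* 79, 2099–2118, 2020.

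14. Rockafellar, R.T. and Uryasev, S., Optimization of conditional value-at-risk, *Journal of Risk* 2, 21–41, 2000.

15. Rogers, L.C.G., The relaxed investor and parameter uncertainty, *Finance and Stochastics* 5, 131–154, 2001.

16. Xia, J., Risk aversion and portfolio selection in a continuous-time model, *SIAM J. Control Optimization* 49, 1916–1937, 2011.

17. Zheng, H., Efficient frontier of utility and CVaR, *Mathematical Methods of Operations Research* 70, 129–148, 2009.
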